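# A direct reduction from 3-SAT to inner box testing for parametric tolerable solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík and Popova proved that it is co-NP-hard to decide whether the cube $[-1,1]^n$ lies in the tolerable solution set of a parametric interval linear system, even if the system has a single equation. We prove this theorem by one short reduction from 3-SAT. The reduction rests on the identity $|u-v|+|u+v-w|+|w|=2\max\{u,v,w\}$ for $u,v,w\in\{0,1\}$. It needs no hardness result for matrix norms or maximum cuts, no matrix inversion, and no explicit description of the solution set.

*Keywords:* dependent interval parameters, tolerable solution set, inner estimation, co-NP-hardness, satisfiability.

*MSC:* 65G40, 15A06, 68Q17

## 1. Introduction

Boldface letters stand for compact intervals and interval vectors (boxes), and $e$ is the all-ones vector of suitable length. We study the systems

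$$
A(p)x=b,\qquad A(p):=A_0+\sum_{k=1}^K p_kA_k,\qquad p\in\boldsymbol p,\quad b\in\boldsymbol b,
$$

where the $m\times n$ matrices $A_k$ and the endpoints of $\boldsymbol p$ and $\boldsymbol b$ are rational. The *parametric tolerable solution set* of such a system is

$$
\Sigma_{tol}(A(p),\boldsymbol b,\boldsymbol p):=\{x\in\mathbb R^n \mid A(p)x\in\boldsymbol b\ \text{ for all } p\in\boldsymbol p\}.
$$

M. Hladík and E. D. Popova [1, Theorem 1] showed that testing whether this set contains $[-e,e]$ is co-NP-hard already for $m=1$. Their proof quotes from [2] the NP-completeness of deciding solvability of $|My|\le e$, $e^\top|y|>1$, for a non-negative positive definite matrix $M$. It then inverts $M$ and applies a description of the solution set by inequalities. The difficulty thus lies in the quoted result. Results of that type go back to S. Poljak and J. Rohn [3, 4], who start from MAX-CUT.

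The shortest earlier route we know uses an observation on matrix norms, found in J. M. Hendrickx and A. Olshevsky [5, Proposition 2.1]. For a graph with edge set $E$, the convex function $\sum_{ij\in E}|x_i-x_j|$ attains its maximum over $[-e,e]$ at a vertex, where it equals twice the size of a cut. With one parameter per edge, this reduces MAX-CUT to the complement of the inclusion problem. The hardness of MAX-CUT must still be derived from satisfiability, for example through MAX-2-SAT [6] or through not-all-equal 3-SAT [7, Chapter 9].

In this note we keep the convexity step of [5] and remove the intermediate problems. One identity, checked in two cases, takes the place of the reductions leading from 3-SAT to MAX-CUT. The only theorem we quote is the following one of S. Cook and R. Karp [8, 9].

> *3-SAT is NP-complete: given $r\ge1$ clauses, each a disjunction of three (not necessarily distinct) literals, decide whether some truth assignment satisfies all of them.*

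The closest earlier device is the triangle in the reduction from not-all-equal 3-SAT to MAX-CUT [7]. It amounts to the expression $|u-v|+|v-w|+|w-u|$, which cannot tell three true literals from three false ones. Our identity also has three terms, but it expresses the disjunction itself. We have not found it in the literature. Counting satisfied clauses by a piecewise linear function is a standard idea; see, e.g., [10, Lemma 2.5], where a neural network with two hidden layers is used. What we need here is that the function be a plain sum of absolute values of affine functions.

Section 2 contains the proof and its consequence for maximal inner cubes. Section 3 illustrates the construction, and Section 4 concludes.

## 2. Parametric Tolerable Solution Set

**Theorem 1.** *Deciding whether $[-e,e]\subseteq\Sigma_{tol}(A(p),\boldsymbol b,\boldsymbol p)$ is co-NP-hard, even for systems consisting of one equation.*

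*Proof.* For $u,v,w\in\{0,1\}$ we have

$$
|u-v|+|u+v-w|+|w|=2\max\{u,v,w\}. \tag{1}
$$

Indeed, if $u=v=0$, both sides equal $2w$. Otherwise $u+v\ge w$, so the left side is $|u-v|+u+v=2\max\{u,v\}=2$, as is the right side.

Take an instance of 3-SAT with $r$ clauses and $K$ variables. Write the $k$-th variable as $p_k$ and its negation as $1-p_k$. The literals of the $j$-th clause then become affine functions $u_j,v_j,w_j$ of $p$. Consider the single equation

$$
A(p)x:=\sum_{j=1}^r\Big((u_j-v_j)\,x_{3j-2}+(u_j+v_j-w_j)\,x_{3j-1}+w_j\,x_{3j}\Big)=b \tag{2}
$$

with $\boldsymbol p:=[0,e]$ and $\boldsymbol b:=[1-2r,\,2r-1]$. It can be written down in polynomial time.

By definition, $[-e,e]\subseteq\Sigma_{tol}(A(p),\boldsymbol b,\boldsymbol p)$ if and only if

$$
f(p):=\max_{x\in[-e,e]}|A(p)x|=\sum_{j=1}^r\big(|u_j-v_j|+|u_j+v_j-w_j|+|w_j|\big)
$$

is at most $2r-1$ for all $p\in[0,e]$. The function $f$ is convex, so it suffices to test the vertices $p\in\{0,1\}^K$, that is, the truth assignments. By (1), at a vertex $f(p)$ is twice the number of satisfied clauses. Hence the inclusion holds if and only if no assignment satisfies all $r$ clauses. $\square$

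**Remark 1.** The entries of $A_0,\dots,A_K$ in (2) are integers of magnitude at most $3$, and the endpoints of $\boldsymbol b$ have magnitude $2r-1$. Thus the problem is co-NP-hard in the strong sense.

**Remark 2.** The instances built in [1] have zero constant term, parameter box $[-e,e]$ and right-hand side $[-1,1]$. Equation (2) can be brought to this form as well. For $q=(q_0,\dots,q_K)^\top\in[-e,e]$ put

$$
\tilde A(q):=\frac1{2r-1}\Big(q_0A_0+\sum_{k=1}^K\frac{q_0+q_k}{2}\,A_k\Big).
$$

For fixed $x$, the function $|\tilde A(q)x|$ is convex and even in $q$, so it attains its maximum at a point with $q_0=1$. At such points $(2r-1)\tilde A(q)=A(p)$, where $p_k=(1+q_k)/2$. Therefore

$$
\Sigma_{tol}(\tilde A(q),[-1,1],[-e,e])=\Sigma_{tol}(A(p),\boldsymbol b,\boldsymbol p).
$$

The coefficients in [1] also form the inverse of a non-negative positive definite matrix. That feature is not part of the theorem, and we do not reproduce it.

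The same equation settles the corresponding optimization problem.

**Corollary 1.** *For systems with one equation, it is NP-hard to compute the largest $\delta\ge0$ such that $[\tilde x-\delta e,\tilde x+\delta e]\subseteq\Sigma_{tol}(A(p),\boldsymbol b,\boldsymbol p)$. This holds both for the fixed center $\tilde x=0$ and for a variable center.*

*Proof.* For equation (2), the cube lies in the solution set if and only if

$$
|A(p)\tilde x|+\delta f(p)\le 2r-1\qquad\text{for all } p\in[0,e].
$$

So $\tilde x=0$ is an optimal center. Let $s\ge1$ be the largest number of clauses that can be satisfied simultaneously. The maximum of $f$ over $[0,e]$ is $2s$, so the largest $\delta$ is

$$
\delta^*=\frac{2r-1}{2s}.
$$

This value is less than $1$ exactly when $s=r$. $\square$

## 3. Examples

**Example 1.** For the formula $(P_1\vee P_2\vee P_3)\wedge(\neg P_1\vee\neg P_2\vee P_3)$, the construction gives $\boldsymbol b=[-3,3]$ and

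$$
A(p)=(\,p_1-p_2,\ \ p_1+p_2-p_3,\ \ p_3,\ \ p_2-p_1,\ \ 2-p_1-p_2-p_3,\ \ p_3\,).
$$

The satisfying assignment $p=(1,0,0)^\top$ yields $A(p)=(1,1,0,-1,1,0)$. At the vertex $x=(1,1,1,-1,1,1)^\top$ we get $A(p)x=4\notin\boldsymbol b$, so $[-e,e]$ is not an inner box. Here $\delta^*=3/4$.

**Example 2.** For the unsatisfiable formula $(P_1\vee P_1\vee P_1)\wedge(\neg P_1\vee\neg P_1\vee\neg P_1)$, we again have $\boldsymbol b=[-3,3]$, and

$$
A(p)=(\,0,\ \ p_1,\ \ p_1,\ \ 0,\ \ 1-p_1,\ \ 1-p_1\,).
$$

Now $f(p)=2$ on the whole of $[0,1]$. Hence $[-e,e]$ is an inner box, and $\delta^*=3/2$.

## 4. Conclusion

We derived the co-NP-hardness theorem of [1] directly from 3-SAT. The parameters carry the truth assignment, each clause contributes three coefficients to a single equation, and the unknowns supply the signs that turn these coefficients into absolute values. Beyond the Cook–Karp theorem, the proof uses only identity (1) and the fact that a convex function on a box attains its maximum at a vertex.
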